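# What a Downsample Is Worth: Finite-Sample Efficiency for Arbitrary Imbalanced Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Downsampling keeps every positive example and a fraction $\alpha$ of the negatives. Its efficiency has so far been computed asymptotically, for regular parametric models. We prove a comparison that holds at every sample size, in every model where the conditional probability of a positive is at most $p\le 1/2$. For every prior and estimand, an explicit estimator computed from the downsample has Bayes mean squared error no larger than that of the best estimator given a uniformly sampled fraction
$$c=\frac{\alpha}{\alpha+4p(1-p)(1-\alpha)}$$
of the full data. The estimator uses nothing about the discarded covariates. For $p\ll\alpha\ll1$ the lost fraction is optimal within a factor of two, and the classical efficiency $k/(k+1)$ of $k$ controls per case is unattainable in general. We derive a model-free downsampling rate under a budget and extend the guarantee to classification and ranking errors. To cover all bounded losses, in contrast, the number of retained negatives must be of order the square of the number of positives.

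## 1 Introduction

When positive labels are rare, it is usual to discard most negatives before training. Chen, Blanchet, Dembczynski, Nern and Flores [2] ask which estimator makes the best use of the remaining data, and how the downsampling rate should be chosen under a budget. They study mean squared error in generalized linear models (GLMs) of fixed dimension. Like Wang [16] for logistic regression, they conclude that nothing is lost asymptotically once $\alpha$ is much larger than the positive rate. They suggest that this should extend to neural networks, and they leave other performance metrics open.

These conclusions rest on Fisher information and a normal limit. They do not reach models with more parameters than positives, singular models, or problems with sharp recovery thresholds. There is also a structural obstacle. The chance of being discarded depends on the label, so the exact likelihood involves the covariates that were thrown away. Its two usual substitutes, inverse weighting and the conditional likelihood, can give inconsistent posteriors in rich models (Lemma 1).

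**Contributions and Overview of Results.** We establish four results.

1. In any model with positive probabilities at most $p\le1/2$, a downsample is worth all but a fraction $4p/\alpha$ of the full data, for the Bayes mean squared error of every estimand (Theorem 2).
2. For $p\ll\alpha\ll 1$, a guarantee of this kind must give up a fraction $(2-o(1))p/\alpha$. This is twice what Fisher information predicts (Theorem 3).
3. Under a budget, the guarantee is maximized by a rate that depends only on the prevalence and on the bounds for the positive probability (Theorem 4).
4. An approximate guarantee holds for classification and ranking errors (Theorem 5). For arbitrary bounded losses, the threshold number of negatives is $(np)^2$, where $n$ is the full sample size (Theorem 6).

For example, take $p=10^{-3}$ and $\alpha=0.05$. About 5% of the data is kept, and it is worth more than 92% of the data. This holds for a GLM in any dimension and for any neural network with outputs bounded by $p$.

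The main step is to correct an estimator instead of a likelihood. We construct a signed average that turns any statistic of an ordinary sample, drawn from a population with more frequent positives, into a statistic of the downsample. The average has the same bias as the original statistic. Although its weights have exponentially large total magnitude, its variance is no larger (Theorem 1).

**Related Work.** The $k/(k+1)$ rule is due to Ury [14]. Prentice and Pyke [12] showed that logistic slopes can be fitted to case-control data as if the data were prospective. Efficiency and a Bayesian counterpart appear in [1] and [13].

The closest results to ours are the asymptotic variance comparisons for rare events in [2, 16, 17], their sparse extension [18], and local case-control sampling [3]. Xia and Klusowski [19] give nonasymptotic excess-risk bounds for undersampling in terms of Rademacher complexities. Those bounds do not compare with the optimal full-data risk. We know of no earlier comparison that is valid for arbitrary models at finite sample sizes.

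Our ordering of experiments is a form of the *less noisy* order of Körner and Marton [7]. Its $\chi^2$ characterization is due to Makur and Polyanskiy [8], and Lemma 3 adapts its standard tensorization argument; see [11]. Signed corrections for missing observations are familiar from inverse weighting [6] and population recovery [9]. What is new here is a signed correction that removes the dependence on discarded covariates and is also an $L^2$ contraction.

**Notation.** Estimands take values in a separable Hilbert space with norm $\|\cdot\|$. All functions are measurable. Data sets are finite multisets, and the outcome $\varnothing$ marks a discarded example. We write $\bar F=1-F$ and often suppress the argument $x$.

## 2 Problem Setup

A model is any family $\eta_\theta(x)=\mathbb P_\theta(Y=1\mid X=x)$, with $\theta\in\Theta$ and $x\in\mathcal X$. The GLM of [2] is $\eta_\theta(x)=\bar F(\tau+\theta^\top x)$.

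**Assumption 1.** There are known functions $0\le q(x)<p(x)\le1/2$ such that $q(x)\le\eta_\theta(x)\le p(x)$ for all $\theta$ and $x$.

One may always take $q=0$.

A *design* $\mathbf x=(x_1,\dots,x_n)$ is any finite list of covariates. Given $\theta$, the labels are independent with means $\eta_\theta(x_i)$. We compare three samples. In each, the examples have independent outcomes with the following probabilities, where $\eta=\eta_\theta(x_i)$.

| Sample | Kept with label 1 | Kept with label 0 | Discarded |
|---|---|---|---|
| Downsample $\tilde D$ | $\eta$ | $\alpha(1-\eta)$ | $(1-\alpha)(1-\eta)$ |
| Uniform subsample $D_c$ | $c\eta$ | $c(1-\eta)$ | $1-c$ |
| Enriched sample $D^{b,\rho}$ | $b\eta$ | $\rho-b\eta$ | $1-\rho$ |

Each sample records only the multiset of kept pairs $(x,y)$. The rates $\alpha,b,\rho\in(0,1]$ may depend on $x$, and we require $b\eta\le\rho$. The full data set is $D_1$. The enriched sample is hypothetical: it is a label-independent subsample, at rate $\rho$, from a population with positive probability $(b/\rho)\eta$.

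Fix a prior $\Pi$ and an estimand $\phi=\phi(\theta)$ with $\mathbb E\|\phi\|^2<\infty$. Examples are $\theta$ itself, a single coefficient, the regression function, or the indicator of a hypothesis. Our benchmark is
$$M_{\mathbf x}(c)=\mathbb E\big\|\phi-\mathbb E[\phi\mid D_c]\big\|^2 .$$
No estimator based on $D_c$ does better, even one that knows $\mathbf x$.

A *downsample estimator* may depend on the model, $\Pi$, $\phi$ and $\alpha$, but **not on the design**. This restriction is the content of the problem, since the design and the positives together determine the full data. Guarantees for every design also hold, by averaging, for random designs independent of $\theta$. In particular they cover i.i.d. covariates with an unknown law.

## 3 Proposed Estimator

Two pseudo-likelihoods are commonly used with a downsample. With $G(\eta)=\eta/(\eta+\alpha(1-\eta))$, they are
$$\prod_{(x,y)\in\tilde D}G(\eta_\theta)^y(1-G(\eta_\theta))^{1-y}
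\qquad\text{and}\qquad
\prod_{(x,y)\in\tilde D}\eta_\theta^y(1-\eta_\theta)^{(1-y)/\alpha}.$$
Inserting either into Bayes' formula does not give a model-free guarantee. The reason is a form of the known bias of retrospective sampling under random effects [10].

**Lemma 1 (Counterexample).** *For any constants $\alpha\in(0,1)$ and $p\in(0,1/2]$, there are a model with $\eta_\theta\le p$, a prior, a binary estimand and a sequence of designs with the following property. Both pseudo-posterior means have mean squared error tending to $1/2$, while $M_{\mathbf x}(c)\to0$ for every $c>0$.*

In an enriched sample, the probability of being discarded does not depend on $\theta$. Its exact posterior therefore involves only the kept examples. We would like to simulate such a sample from $\tilde D$ with $b$ close to one. Matching the probabilities in the table requires relabeling each positive as a negative with "probability" $\rho-b<0$. We use this number as a weight instead.

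List the outcomes in the order $(1,0,\varnothing)$, and define
$$w_x(1,\cdot)=(b,\ \rho-b,\ 1-\rho),\qquad w_x(0,\cdot)=(0,\ \rho/\alpha,\ 1-\rho/\alpha).$$
For a statistic $g$ and a downsample $\tilde D=\{(\tilde x_j,\tilde y_j)\}_{j=1}^N$, put
$$(Tg)(\tilde D)=\sum_{z\in\{1,0,\varnothing\}^N}\ \prod_{j=1}^N w_{\tilde x_j}(\tilde y_j,z_j)\; g\big(\{(\tilde x_j,z_j):z_j\ne\varnothing\}\big). \tag{1}$$
It is convenient to work with the odds
$$a=1/\alpha-1,\qquad \beta=1/b-1,\qquad u=1/\rho-1 .$$

**Theorem 1 (Transfer of Estimators).** *Fix $\theta$. For every statistic $g$ and every design,*
$$\mathbb E_\theta\, Tg(\tilde D)=\mathbb E_\theta\, g(D^{b,\rho}).$$
*The inequality*
$$\mathbb E_\theta\|Tg(\tilde D)-v\|^2\le\mathbb E_\theta\|g(D^{b,\rho})-v\|^2$$
*holds for all $g$, all vectors $v$ and all designs if and only if, at every $x$,*
$$\begin{pmatrix}\eta\beta&\eta u\\ \eta u& u-(1-\eta)a\end{pmatrix}\succeq0,\qquad \eta=\eta_\theta(x). \tag{2}$$

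Under Assumption 1 we choose $b$ and $\rho$ through
$$t=\sqrt{1-q/p},\qquad u=(1-p)\,a\,(1+1/t),\qquad \beta=p(1+t)\,u. \tag{3}$$
Lemma 2 in Appendix A shows that (2) then holds for every $\theta$. For $q=0$ and $p\ll\alpha\ll1$, this choice gives $\rho\approx\alpha/2$ and $b\approx1-4p/\alpha$.

**Remark 1.** Theorem 1 involves no prior. Any mean squared error bound for ordinary sampling from the enriched population, whether pointwise or minimax, holds unchanged for the downsample.

The proposed estimator is the transform of the enriched posterior mean:
$$\hat\phi=Tg_\Pi(\tilde D),\qquad g_\Pi(D)=\frac{\int\phi\,L_D\,d\Pi}{\int L_D\,d\Pi},\qquad L_D(\theta)=\prod_{(x,y)\in D}(b\eta_\theta)^y(\rho-b\eta_\theta)^{1-y}. \tag{4}$$
We set $g_\Pi=0$ when the denominator vanishes. The estimator is linear in $\phi$ and uses neither $n$ nor the discarded covariates.

## 4 Finite-Sample Efficiency

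Define
$$K=\frac{1-p}{1-q}\Big(\sqrt p+\sqrt{p-q}\Big)^2 .$$
We have $p\le K\le4p$. Moreover, $K=4p(1-p)$ when $q=0$, and $K\to p$ as $q\to p$.

**Theorem 2 (Worth of a Downsample).** *Suppose Assumption 1 holds, and let $c\in(0,1]$ satisfy*
$$\frac{1-c}{c}\ \ge\ K(x)\,\frac{1-\alpha(x)}{\alpha(x)}\quad\text{for all }x. \tag{5}$$
*Then for every prior, every estimand and every design, the estimator (4) satisfies*
$$M_{\mathbf x}(1)\ \le\ \mathbb E\|\hat\phi-\phi\|^2\ \le\ M_{\mathbf x}(c).$$

Constant $\alpha$ and $p$ with $q=0$ give the formula in the abstract. Since $\phi$ is arbitrary, the theorem also controls recovery and detection.

**Corollary 1.** *Suppose the conditions of Theorem 2 hold.*

1. *For every finite-valued $U=U(\theta)$, there is a downsample rule whose error probability on every design is at most four times that of the best rule based on $D_c$.*
2. *Let the design be random and independent of $\theta$. For any two priors, the Kullback–Leibler divergence between the induced laws of $\tilde D$ is at least that between the induced laws of $D_c$.*

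Thus a sample-size threshold for exact support recovery, for instance, moves by at most a factor $1/c$.

**Failure of the Classical Efficiency Formula.** Fix constants $0\le q<p\le1/2$ and $\alpha\in(0,1)$. Call $c$ *attainable* if, for every model satisfying Assumption 1, every prior and every estimand, some downsample estimator has risk at most $M_{\mathbf x}(c)$ on every design. Here the estimator may be randomized and may be told $n$.

**Theorem 3 (Limits on Every Estimator).** *Every attainable $c$ satisfies*
$$c\le\alpha+(1-\alpha)\Big(1-\frac{cp}{\alpha}\Big),\qquad\text{equivalently}\qquad\frac{1-c}{c}\ge p\,\frac{1-\alpha}{\alpha}. \tag{6}$$
*If $q=0$, it also satisfies*
$$c\le\alpha+(1-\alpha)\Big(1-\frac{cp}{\alpha}\Big)^{2}. \tag{7}$$

Bound (6) is the classical efficiency. It shows that Theorem 2 becomes exact as $q\to p$. Bound (7) rules out equality in (6). As $\alpha,p\to0$ with $k=\alpha/p$ fixed and $q=0$, the three values are as follows.

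| $k$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Guaranteed: $k/(k+4)$ | .200 | .333 | .500 | .714 | .962 |
| Upper limit: $4/(1+\sqrt{1+4/k})^2$ | .382 | .536 | .686 | .839 | .980 |
| Classical: $k/(k+1)$ | .500 | .667 | .800 | .909 | .990 |

In high dimension, relying on the classical value can cause complete failure.

**Proposition 1.** *Let $q=0$, and suppose $c$ satisfies (6) but violates (7). Then there is a sequence of models, priors, finite-valued targets and random designs independent of $\theta$ such that the target is recovered from $D_c$ with probability tending to one. Every rule based on $\tilde D$ recovers it with probability tending to zero.*

## 5 Efficiency with a Budget Constraint

Following [2, 5], we charge for retained examples. Let the covariates be i.i.d., and let the full sample size be Poisson with mean $n$. Write $M(n)$ for the full-data Bayes risk and $p_1=\mathbb P(Y=1)$. Take $p$ and $q$ constant. A budget $\mathcal B$ for the expected number of retained examples allows $n=\mathcal B/(p_1+\alpha(1-p_1))$.

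**Theorem 4 (Model-Free Downsampling Rate).** *Suppose Assumption 1 holds and $0<p_1\le1-K$. The effective sample size $cn$ guaranteed by Theorem 2 is maximized at*
$$\alpha^*=\sqrt{\frac{p_1K}{(1-p_1)(1-K)}}.$$
*At this rate the estimator (4) has risk at most $M(n^*)$, where*
$$n^*=\frac{\mathcal B}{\big(\sqrt{p_1(1-K)}+\sqrt{K(1-p_1)}\big)^2}.$$
*No constant rate, combined with any attainable fraction, gives an effective sample size above $(K/p)\,n^*$.*

For rare events and $q=0$, the rule is to keep about $2\sqrt{p/p_1}$ negatives per positive. It requires no information matrix and no estimate of $\theta$.

**Remark 2.** When the bounds depend on $x$, choose $\alpha(x)/(1-\alpha(x))=kK(x)$. Theorem 2 then gives $c=k/(k+1)$, with at most $k\sum_iK(x_i)$ negatives kept on average. As the bounds tighten, this count approaches $k$ times the expected number of positives. This is a finite-sample, model-free counterpart of sampling negatives in proportion to their predicted risk [3, 17].

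## 6 Application to GLMs and Logistic Regression

Let $\eta_\theta(x)=\bar F(\tau_n+\theta^\top x)$ with $|\theta^\top x|\le R$ and $0<\bar F(\tau_n-R)\le1/2$. Theorem 2 applies with
$$1-c\le 4\bar F(\tau_n-R)/\alpha .$$
Under the tail condition in [2, Assumption 3], the ratio $\bar F(\tau_n-R)/\bar F(\tau_n)$ is bounded. Hence $\alpha/\bar F(\tau_n)\to\infty$ gives $c\to1$, uniformly over dimensions, designs and priors. The same argument applies when $\theta^\top x$ is replaced by a network output bounded by $R$.

Gaussian covariates have unbounded scores. They can be handled at a subpolynomial extra cost.

**Proposition 2 (Logistic Regression in Any Dimension).** *Let $\eta_\theta(x)=(1+e^{\tau+\theta^\top x})^{-1}$, with $n$ i.i.d. covariates from an unknown law. Assume that for some known $\sigma>0$,*
$$\mathbb E e^{-\lambda\theta^\top X}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\ge1,$$
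*where the expectation is over $X$ and $\theta\sim\Pi$. Put $m=ne^{-\tau}$, fix $0<\delta<m$ and $0<\varepsilon<1$, and set*
$$R=2\sigma^2+\sigma\sqrt{2\log(m/\delta)},\qquad \alpha=4e^{R-\tau}/\varepsilon .$$
*If $\alpha\le1$, then every estimand whose range has diameter at most one has a downsample estimator with risk at most $\mathbb E M_{\mathbf X}(1-\varepsilon)+2\delta$.*

For fixed $\sigma$ and $\delta=1/m$, at most $m^{1+o(1)}/\varepsilon$ negatives are kept on average. This number does not depend on the dimension or on sparsity.

## 7 Other Performance Metrics

For a loss in $[0,1]$ with finitely many actions, let $\mathcal R_{\mathbf x}(c)$ be the Bayes risk based on $D_c$.

**Theorem 5 (Binary Decisions).** *Under the conditions of Theorem 2, for every problem with two actions and every integer $J\ge1$, there is a randomized downsample rule whose risk on every design is at most*
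$$\mathcal R_{\mathbf x}(c^{J-1})+J^{-1/2}.$$

If $c<1$, taking $J=\lceil(1-c)^{-2/3}\rceil$ makes both the lost fraction and the additive term at most $(1-c)^{1/3}$. The bound can be averaged over many binary decisions. It therefore covers cost-weighted classification error over test points. It also covers misranking probability over test pairs, which is the numerator of $1-\mathrm{AUC}$. For constant $p$, missed positives and misranked pairs may be weighted by $1/p$, so the bound remains informative for rare events.

Decisions that couple many covariates behave differently.

**Theorem 6 (Arbitrary Losses).** *Let $q=0$, and let $p\le\alpha$ be constant in $x$.*

1. *For every prior and loss, there is a downsample rule whose risk on every design of size $n$ is at most $\mathcal R_{\mathbf x}(1)+\sqrt{np^2/\alpha}$.*
2. *Suppose $\alpha_n\to0$ and $np_n^2/\alpha_n\to\infty$, and fix any $c\in(0,1]$. There are problems with zero-one loss and random designs of size $n$, independent of $\theta$, in which the Bayes risk based on $D_c$ tends to zero and the Bayes risk based on $\tilde D$ tends to one.*

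The dividing line is $n\alpha\asymp(np)^2$. The hard problem in part 2 is to select many segments that together contain an excess of risk-free ones.

## 8 Discussion

The conclusion that $\alpha\gg p$ costs almost nothing in mean squared error needs neither a parametric model nor an asymptotic limit. Its classical constant does not survive in this generality, and the conclusion itself fails for arbitrary losses.

Three limitations remain. The best constant in the lost fraction lies between 2 and 4, and we have not determined it. Theorem 2 holds for every prior, but it is not a minimax comparison in which the least favorable prior may depend on the design. Finally, the sum (1) has exponentially many terms. Our results describe what the retained data contain, and Theorem 4 budgets their storage. They do not bound the time needed to compute the estimator.

---

# Supplementary Material

## A Lemmas and Proofs for the Proposed Estimator

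**Proof of Lemma 1.** Let $\theta=(U,\xi_1,\xi_2,\dots)$ consist of independent fair bits, and take $\phi=U$ and $x_i=i$. Put $\eta_\theta(i)=p\xi_i$ if $U=1$, and $\eta_\theta(i)=\eta_0$ if $U=0$. Given $U$, the labels are i.i.d. with mean $\bar\eta\in\{p/2,\eta_0\}$. Hence $M_{\mathbf x}(c)\to0$ whenever $\eta_0\ne p/2$.

Integrate out the $\xi_i$. By the law of large numbers, the two pseudo-posterior log odds of $U=1$, divided by $n$, converge respectively to
$$\bar\eta\log\frac{G(p)/2}{G(\eta_0)}+\alpha(1-\bar\eta)\log\frac{1-G(p)/2}{1-G(\eta_0)}$$
and
$$\bar\eta\log\frac{p/2}{\eta_0}+\alpha(1-\bar\eta)\log\frac{\{1+(1-p)^{1/\alpha}\}/2}{(1-\eta_0)^{1/\alpha}}.$$
Consider $\eta_0=\bar\eta=p/2$. The first limit is a negative multiple of the divergence between Bernoulli laws with means $G(p/2)$ and $G(p)/2$. These means differ by strict concavity of $G$, so the limit is negative. The second limit is positive by strict convexity of $(1-\eta)^{1/\alpha}$.

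For $\eta_0\ne p/2$ close to $p/2$, both signs persist under both values of $U$. Each pseudo-posterior mean therefore converges to the same value in $\{0,1\}$ whatever $U$ is. ∎

**Proof of Theorem 1.** We begin with one example. Let $P$ and $Q$ be its outcome laws in $\tilde D$ and $D^{b,\rho}$. For a real function $f$ on $\{1,0,\varnothing\}$, define
$$Sf(y)=\sum_z w_x(y,z)f(z)\quad(y=0,1),\qquad Sf(\varnothing)=f(\varnothing).$$
The weights sum to one, so $S$ preserves constants.

Suppose $f(\varnothing)=0$, and put $r=b(f(1)-f(0))$ and $s=\rho f(0)$. Then $Sf(1)=r+s$ and $Sf(0)=s/\alpha$. Therefore
$$\mathbb E_PSf=\eta(r+s)+(1-\eta)s=\eta r+s=\mathbb E_Qf .$$
The second moments are
$$\mathbb E_Qf^2=\frac{\eta r^2}{b}+\frac{2\eta rs}{\rho}+\frac{s^2}{\rho},\qquad
\mathbb E_P(Sf)^2=\eta(r+s)^2+\frac{(1-\eta)s^2}{\alpha}.$$
Subtracting gives
$$\mathbb E_Qf^2-\mathbb E_P(Sf)^2=\eta\beta\,r^2+2\eta u\,rs+\{u-(1-\eta)a\}\,s^2. \tag{8}$$
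Adding a constant to $f$ preserves the equality of means, and hence leaves the left side of (8) unchanged. Since $(r,s)$ ranges over $\mathbb R^2$, we have $\mathbb E_P(Sf)^2\le\mathbb E_Qf^2$ for all $f$ exactly when (2) holds. This proves necessity. Vector-valued $f$ are handled coordinatewise in an orthonormal basis.

Now fix a design, and put
$$F_0(z_1,\dots,z_n)=g(\{(x_i,z_i):z_i\ne\varnothing\})-v.$$
Let $S_i$ act on coordinate $i$, and define
$$F_i=S_iF_{i-1},\qquad \nu_i=P_1\otimes\dots\otimes P_i\otimes Q_{i+1}\otimes\dots\otimes Q_n .$$
Fix all coordinates except the $i$th and apply the one-example case. This gives $\mathbb E_{\nu_i}F_i=\mathbb E_{\nu_{i-1}}F_{i-1}$ and, under (2),
$$\mathbb E_{\nu_i}\|F_i\|^2\le\mathbb E_{\nu_{i-1}}\|F_{i-1}\|^2 .$$
Each $S_i$ leaves a discarded coordinate unchanged. Hence $F_n$, evaluated at the downsample outcomes, equals $Tg(\tilde D)-v$. Chaining over $i=1,\dots,n$ proves both claims. ∎

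**Lemma 2.** *Under Assumption 1, the choice (3) satisfies $bp<\rho$. For every $\eta\in[q,p]$, condition (2) holds and*
$$\frac{\beta-\eta u}{1-\eta}\le aK. \tag{9}$$

**Proof.** Since $0<t\le1$ and $p\le1/2$, we have
$$u\ge2(1-p)a\ge a,\qquad pu\le\beta\le u .$$
Thus $p(1+u)<1+\beta$, which says that $bp<\rho$.

The diagonal entries in (2) are nonnegative. The determinant is $\eta$ times
$$\beta\{u-(1-\eta)a\}-\eta u^2 .$$
This expression is affine in $\eta$. At $\eta=0$ it equals $\beta(u-a)\ge0$. At $\eta=p$ it vanishes, because $u-(1-p)a=u/(1+t)$. This proves (2).

The left side of (9) equals $u-(u-\beta)/(1-\eta)$, which is nonincreasing in $\eta$. At $\eta=q=p(1-t^2)$ it equals
$$\frac{pt(1+t)u}{1-q}=\frac{a(1-p)p(1+t)^2}{1-q}=aK. \qquad∎$$

## B Proofs for Finite-Sample Efficiency

### B.1 Proofs of Theorem 2 and Corollary 1

**Lemma 3.** *Under (3) and (5), $\mathbb E\|g_\Pi(D^{b,\rho})-\phi\|^2\le M_{\mathbf x}(c)$.*

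**Proof.** In the enriched and uniform samples, discarded examples contribute likelihood factors free of $\theta$. Revealing the whole outcome vector $Z\in\{1,0,\varnothing\}^n$ therefore changes neither posterior. In particular, $g_\Pi(D^{b,\rho})$ is the posterior mean given the enriched outcome vector.

Replace the uniform coordinates by enriched ones, one at a time. It suffices to show that no replacement increases the minimum mean squared error.

Condition on all coordinates except the $i$th, and put
$$\bar\eta=\mathbb E[\eta_\theta(x_i)\mid Z_{-i}]\in[q,p],\qquad C=\mathbb E[(\eta_\theta(x_i)-\bar\eta)\phi\mid Z_{-i}].$$
These quantities do not depend on which version of $Z_i$ is used. If $\bar\eta=0$, neither version is informative, so suppose $\bar\eta>0$.

In both versions $\mathbb P_\theta(Z_i=z)=e_z+f_z\,\eta_\theta(x_i)$ for constants $e_z,f_z$. Bayes' formula gives
$$\mathbb E[\phi\mid Z_{-i},Z_i=z]-\mathbb E[\phi\mid Z_{-i}]=\frac{f_z\,C}{e_z+f_z\bar\eta}.$$
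Observing $Z_i$ thus reduces the conditional mean squared error by $\|C\|^2\sum_{z\in\{0,1\}}f_z^2/(e_z+f_z\bar\eta)$. For the enriched and uniform versions, the sum equals respectively
$$\frac{1}{\bar\eta\,(1-\bar\eta+\beta-\bar\eta u)}\qquad\text{and}\qquad\frac{c}{\bar\eta(1-\bar\eta)}.$$
By (9) and (5), the first is at least the second. ∎

**Proof of Theorem 2.** By Lemma 2, Theorem 1 applies for each $\theta$ with $g=g_\Pi$ and $v=\phi(\theta)$. Integrating over $\Pi$ and using Lemma 3 gives the upper bound. The lower bound holds because $\hat\phi$ is a randomized function of $D_1$. ∎

**Proof of Corollary 1.** For part 1, let $\phi$ be the indicator vector of $U$. A rule based on $D_c$ with error probability $\delta$ shows that $M_{\mathbf x}(c)\le2\delta$. The largest coordinate of $\hat\phi$ can be wrong only if $\|\hat\phi-\phi\|^2\ge1/2$. Markov's inequality bounds the probability of this event by $4\delta$.

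For part 2, let $\Pi_s=(1-s)\Pi_0+s\Pi_1$ with $0<s<1$. For either sample, let $P_s$ be its law under $\Pi_s$. Under this prior, the bounded estimand $\phi=d\Pi_0/d\Pi_s$ has posterior mean $dP_0/dP_s$, whose variance is $\chi^2(P_0\|P_s)$. Theorem 2, averaged over designs, shows that this variance is at least as large for $\tilde D$ as for $D_c$. Now use
$$\mathrm{KL}(P_0\|P_1)=\int_0^1\chi^2(P_0\|P_s)\,\frac{ds}{s}. \qquad∎$$

### B.2 Proof of Theorem 3

Both arguments use one covariate value, repeated $s$ times, and an estimand in $[0,1]$. Write $M_s(c)$ for the benchmark. The downsample consists of the counts $A$ and $B$ of positives and retained negatives. Averaging over randomization and clipping cannot increase risk, so we may restrict to functions $h(A,B)\in[0,1]$.

We first remove knowledge of $n$. Add a second covariate value at which $\eta_\theta\equiv q$, and place $n-s$ examples there. This does not change $M_s(c)$. The number of these examples retained is binomial with success probability in $(0,1)$, and their labels are i.i.d. with a known law. For fixed $s$, the law of this padding is therefore within $o(1)$ in total variation of the law obtained from $n$ examples.

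Replacing the padding by a simulated copy from $n$ examples gives estimators $h_n(A,B)$ with risk at most $M_s(c)+o(1)$ for each $s$. Each such risk involves finitely many values of $h_n$. A pointwise subsequential limit thus has risk at most $M_s(c)$ for all $s\ge0$.

**Proof of (6).** Take $\phi=\eta$. Give $(\eta,v)$ a smooth product prior on $[p-\epsilon,p]\times[1,1+\epsilon]$, where $\epsilon<p-q$. Choose its density to vanish on the boundary and to have finite Fisher information $\mathcal I_0$. Let $s$ be Poisson with mean $Wv$.

Given $(\eta,v)$, the counts $A$ and $B$ are independent Poisson variables with means $Wv\eta$ and $Wv\alpha(1-\eta)$. Their Fisher information is $W\mathcal I$, where
$$\mathcal I=\begin{pmatrix}v/\eta+v\alpha/(1-\eta)&1-\alpha\\1-\alpha&\{\eta+\alpha(1-\eta)\}/v\end{pmatrix},\qquad(\mathcal I^{-1})_{11}=\frac{\eta(1-\eta)(1+a\eta)}{v}.$$
The matrix van Trees inequality [4] states that every estimator of $\eta$ has Bayes risk at least $[(W\,\mathbb E\mathcal I+\mathcal I_0)^{-1}]_{11}$.

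The size of $D_c$ is Poisson with mean $cWv$. Its sample proportion has risk at most $(1+o(1))\,p(1-p)/(cW)$ as $W\to\infty$. Letting $W\to\infty$ and then $\epsilon\to0$ gives $1+ap\le1/c$, which is (6). ∎

For (7) we need an elementary bound. Let $B\sim\mathrm{Bin}(s,\alpha)$ under $\mathbb P_s$.

**Lemma 4.** *Let $r>1-\alpha$ and $0<\lambda<\alpha/(r-1+\alpha)$. If $f\ge0$ and $f\,\mathbb P_s(B=j)\le r^s$ for all $s\ge0$, then $f\le C\lambda^{-j}$, where $C$ depends only on $\alpha,r,\lambda$.*

**Proof.** Define $v$ by $1/v=1-\alpha+\alpha/\lambda$. Then $rv<1$, and the negative binomial series gives
$$\sum_s\mathbb P_s(B=j)v^s=\frac{\lambda^j}{1-(1-\alpha)v}\ge\lambda^j .$$
Hence $f\lambda^j\le1/(1-rv)$. ∎

**Proof of (7).** Let $\theta\in\{0,1\}$, $\eta=p\theta$ and $\phi=1-\theta$, with prior odds $z=\Pi(0)/\Pi(1)$. Two estimators based on $D_c$ are the constant $0$ and the indicator that no positive is seen. They show that
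$$M_s(c)\le\Pi(1)\min\{z,(1-cp)^s\}.$$
Write $h_j=h(0,j)$. The event $A=0$ alone contributes
$$\Pi(1)\big[z\,\mathbb E_s(1-h_B)^2+(1-p)^s\,\mathbb E_sh_B^2\big]$$
to the risk of $h$. If $c$ is attainable, then for every $z>0$ some sequence $(h_j)$ in $[0,1]$ satisfies, for all $s$,
$$z\,\mathbb E_s(1-h_B)^2\le(1-cp)^s, \tag{10}$$
$$(1-p)^s\,\mathbb E_sh_B^2\le2z\,\mathbb E_sh_B. \tag{11}$$

By (6), $cp<\alpha$. Put $\lambda_0=\alpha/(\alpha-cp)>1$. Failure of (7) is equivalent to
$$\alpha(1-p)\lambda^2>\alpha\lambda+(1-\alpha)p \tag{12}$$
at $\lambda=\lambda_0$. Suppose it fails, and choose $1<\lambda_1<\lambda_2<\lambda_0$ so that (12) holds at $\lambda_1$.

By (10) and Lemma 4 with $r=1-cp$,
$$(1-h_j)^2\le C_1z^{-1}\lambda_2^{-j}\quad\text{for all }j. \tag{13}$$

Next let $H=\max_jh_j\lambda_1^{-j}$. The maximum is attained at some $j_*$, because $h_j\le1$ and $\lambda_1>1$. We have $\mathbb E_sh_B\le H(1-\alpha+\alpha\lambda_1)^s$. If $H>0$, then (11) gives
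$$\frac{H\lambda_1^{2j_*}}{2z}\,\mathbb P_s(B=j_*)\le r^s,\qquad r=\frac{1-\alpha+\alpha\lambda_1}{1-p}.$$
By (12),
$$\frac{\alpha}{r-1+\alpha}=\frac{\alpha(1-p)}{\alpha\lambda_1+(1-\alpha)p}>\lambda_1^{-2}.$$
Lemma 4 with $\lambda=\lambda_1^{-2}$ now yields $H\le C_2z$. This also holds if $H=0$. Thus
$$h_j\le C_2z\lambda_1^j\quad\text{for all }j. \tag{14}$$

The constants $C_1,C_2$ depend on neither $z$ nor $j$. Take $j$ large and $z=(\lambda_1\lambda_2)^{-j/2}$. Then (13) forces $h_j>1/2$, while (14) forces $h_j<1/2$. This contradiction proves (7). ∎

### B.3 Proof of Proposition 1

Use the two-point problem above, with a value of $z$ that gives the contradiction. No $h\in[0,1]^{\mathbb N^2}$ has risk at most $M_s(c)$ for all $s$. By compactness, finitely many of these constraints are already incompatible. The risks are continuous and convex in $h$, so the minimax theorem gives a finitely supported law $\Lambda$ for $s$ under which $\tilde D$ has strictly larger minimum mean squared error than $D_c$.

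Under $\Lambda$, each sample is the output of a channel with binary input $\theta$ and a finite output alphabet. For such a channel $V$, let $H(\pi)$ be the output entropy when $\mathbb P(\theta=1)=\pi$. Direct differentiation gives
$$-H''(\pi)=\sum_y\frac{(V(y|1)-V(y|0))^2}{\pi V(y|1)+(1-\pi)V(y|0)}=\frac{\pi(1-\pi)-\mathrm{mmse}}{\pi^2(1-\pi)^2}.$$
Take $\pi=1/(1+z)$. Let a fair bit $U$ choose between the input probabilities $\pi\pm\epsilon$. Its mutual information with the output is $-\epsilon^2H''(\pi)/2+o(\epsilon^2)$. For small $\epsilon$ we can therefore choose rates with
$$I(U;\tilde D)<R'<R<I(U;D_c).$$

Draw a code of $\lceil e^{dR}\rceil$ independent uniform words in $\{0,1\}^d$. The target is a uniformly chosen index, with codeword $(U_1,\dots,U_d)$. Use $d$ covariate values. At value $j$, generate $\theta_j$ from $U_j$ as above, and place an independent $\Lambda$-distributed number of examples. The parameter consists of the index and the $\theta_j$.

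By Shannon's random coding theorem, the error probability from $D_c$, averaged over codes, tends to zero. For every code and every decoder based on $\tilde D$, the standard converse [15] gives
$$\mathbb P(\text{correct})\le\mathbb P\Big(\sum_{j=1}^d\log\frac{\mathbb P(\tilde D_j\mid U_j)}{\bar P(\tilde D_j)}>dR'\Big)+e^{-d(R-R')},$$
where $\bar P$ is the one-coordinate output law for a fair bit. Averaged over codes, the right side tends to zero by the law of large numbers. Some sequence of codes therefore has both properties. ∎

## C Proof for Efficiency with a Budget Constraint

**Proof of Theorem 4.** By Poisson thinning, $D_c$ is a full data set of mean size $cn$. With equality in (5), Theorem 2 bounds the risk by $M(\mathcal B/\nu(\alpha))$, where
$$\nu(\alpha)=\big(p_1+\alpha(1-p_1)\big)\big(1-K+K/\alpha\big).$$
The terms that depend on $\alpha$ are $p_1K/\alpha+\alpha(1-p_1)(1-K)$. Their sum is minimized at $\alpha^*$, and $\alpha^*\le1$ because $p_1+K\le1$. Substitution gives $n^*$.

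At any constant rate, (6) and $K\ge p$ show that an attainable fraction satisfies
$$c\le\frac1{1+ap}\le\frac{K/p}{1+aK}.$$
Its effective sample size is thus at most $(K/p)\mathcal B/\nu(\alpha)\le(K/p)n^*$. ∎

## D Proof for the Application to Logistic Regression

**Proof of Proposition 2.** Put $p=e^{R-\tau}\le1/4$, $\eta'=\min(\eta,p)$ and $S=-\theta^\top X$. Since $\eta\le e^{S-\tau}$, the labels under $\eta$ and $\eta'$ can be coupled to differ somewhere with probability at most
$$m\,\mathbb E[e^S\mathbf 1\{S>R\}]\le m\,e^{-(\lambda-1)R+\lambda^2\sigma^2/2}=m\,e^{-R(R-2\sigma^2)/(2\sigma^2)}\le\delta ,$$
where we took $\lambda=R/\sigma^2\ge1$.

The clipped model satisfies Assumption 1 with $q=0$, and $aK\le4p/\alpha=\varepsilon$. Theorem 2 therefore applies to it with $c=1-\varepsilon$. Project its estimator onto the closed convex hull of the range of $\phi$. This cannot increase the error, and it bounds the loss by one.

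The coupling changes the risk of the projected estimator by at most $\delta$. It also changes the Bayes risk based on $D_c$ by at most $\delta$. Adding these two errors gives the claim. ∎

## E Proofs for Other Performance Metrics

**Proof of Theorem 5.** Let $\phi=\ell(\theta,1)-\ell(\theta,0)\in[-1,1]$. For $0\le j<J$, retain each member of $\tilde D$ independently with probability $c^j$, and compute the estimator $\hat\phi_j$ from the result by (4). This thinned sample can be realized as a downsample of $D_{c^j}$.

Apply Theorem 2 conditionally on the indices kept in $D_{c^j}$, and then average. This gives $\mathbb E(\hat\phi_j-\phi)^2\le M_{\mathbf x}(c^{j+1})$. Since $\hat\phi_j$ is a randomized function of $D_{c^j}$, orthogonality yields
$$\mathbb E\big(\hat\phi_j-\mathbb E[\phi\mid D_{c^j}]\big)^2\le\Delta_j:=M_{\mathbf x}(c^{j+1})-M_{\mathbf x}(c^j).$$

Choose action 1 when $\hat\phi_j<0$. When this differs from the Bayes action for $D_{c^j}$, the conditional excess loss is $|\mathbb E[\phi\mid D_{c^j}]|$, which is then at most $|\hat\phi_j-\mathbb E[\phi\mid D_{c^j}]|$. The risk is therefore at most
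$$\mathcal R_{\mathbf x}(c^j)+\sqrt{\Delta_j}\le\mathcal R_{\mathbf x}(c^{J-1})+\sqrt{\Delta_j}.$$
Finally choose $j$ uniformly at random. Since $\sum_j\Delta_j\le\operatorname{Var}\phi\le1$, the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 6, part 1.** Consider the enriched sample with $b=1$ and $\rho=\alpha$. It has a Bayes rule that does not depend on the design. Its positives have the same law as those of the full data, and for a fixed design the positives determine the full data. The risk of this rule is thus at most $\mathcal R_{\mathbf x}(1)$.

Apply the same rule to $\tilde D$. For one example, the enriched law $Q$ and the downsample law $P$ satisfy
$$\mathrm{KL}(Q\|P)\le\chi^2(Q\|P)=\frac{\eta^2(1-\alpha)}{\alpha(1-\eta)}\le\frac{2p^2}{\alpha}.$$
By additivity of the divergence and Pinsker's inequality, the risk changes by at most $\sqrt{np^2/\alpha}$. ∎

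**Proof of Theorem 6, part 2.** Put
$$s=\big\lceil(\alpha np^2)^{-1/2}\big\rceil,\qquad \epsilon=sp,\qquad L=\lfloor n/s\rfloor .$$
The hypotheses give $s\alpha\to0$ and $snp^2\to\infty$. Hence $\epsilon\to0$ and $L\epsilon^2\to\infty$.

Take $L$ blocks, each containing $n$ covariate values, which we call cells. Cell $j$ has positive probability $p\theta_j$, where the $\theta_j$ are independent fair bits. Call a cell *safe* if $\theta_j=0$. Independently in each block, one uniformly chosen cell is *exposed* and receives $s$ examples. The remaining $n-Ls$ examples go to an extra covariate value with $\eta=0$.

An action selects one cell from each block. Its loss is zero if at least $L(1/2+c\epsilon/8)$ selected cells are safe, and one otherwise.

*The uniform subsample.* In each block, select the exposed cell if it appears with negative labels only. If it appears with a positive label, select another cell. If nothing appears, select the first cell. The selections are independently safe with probability
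$$\tfrac12+\tfrac14\big(1-(1-cp)^s\big)=\tfrac12+(1+o(1))\,c\epsilon/4 .$$
By Hoeffding's inequality, the risk tends to zero.

*The downsample.* Let $o$ be the downsample within one block. For any cell $j$ of that block,
$$\mathbb P(\theta_j=0,o)-\tfrac12\mathbb P(o)=\frac{1}{4n}\Big[\mathbb P(o\mid j\text{ exposed},\theta_j=0)-\mathbb P(o\mid j\text{ exposed},\theta_j=1)\Big].$$
This is nonpositive if $o$ contains a positive. Otherwise the bracket equals
$$\big(1-(1-p)^s\big)\,\mathbb P(o\mid j\text{ exposed},\theta_j=0),$$
and the first factor is at most $\epsilon$. A nonempty $o$ identifies the exposed cell, and a safe exposed cell produces a nonempty $o$ with probability at most $s\alpha$. Maximizing over $j$ and summing over $o$ gives
$$\pi_*:=\mathbb E\max_j\mathbb P(\theta_j=0\mid o)\le\frac12+\frac\epsilon4\Big(s\alpha+\frac1n\Big)=\frac12+o(\epsilon).$$

Given $\tilde D$ and any randomization used by the rule, the blocks are independent. In each, the selected cell is safe with conditional probability at most $\max_j\mathbb P(\theta_j=0\mid o)$. These maxima are i.i.d. across blocks. The number of safe selections is therefore stochastically dominated by $\mathrm{Bin}(L,\pi_*)$. By Hoeffding's inequality, the risk tends to one, uniformly over rules. ∎
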